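# Minimal Encodings of Semi-Algebraic Sets Are Not Computable: A Limit on Invariance Checking Through Exit Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The procedure ESE of Ghorbal and Sogokon decides positive invariance of a semi-algebraic set by a number of quantifier elimination calls that depends on the formula encoding the set. They ask whether an encoding with the fewest calls can be found systematically. We show that, when encodings may use arbitrary polynomials, no algorithm finds one. There are constants $n$ and $L$ for which it is undecidable whether a subset of $\mathbb R^n$, given by a formula with $L+1$ atoms, has a formula with $L$ atoms. This holds even for sets that are positively invariant under one fixed linear system. In unbounded dimension, no algorithm approximates the optimum within a factor $1+\varepsilon$, for $\varepsilon<1/L$, plus an additive constant. The least number of basic semi-algebraic sets into which an exit set can be split is also uncomputable, in some fixed dimension. The proofs reduce the word problem for groups to sign conditions on a fixed number of unknown polynomials in three variables.

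## 1 Introduction

A set is *positively invariant* for a system of ordinary differential equations if solutions that start in it stay in it. Such sets serve as safety certificates in the verification of continuous and hybrid systems. For polynomial systems and semi-algebraic sets, positive invariance is decidable [Liu et al., 2011], and in practice the cost is dominated by real quantifier elimination.

Ghorbal and Sogokon [2020] reduce this cost with their procedure ESE, which follows the Boolean structure of the input and calls a quantifier elimination routine, Reduce, at the atoms. Different formulas for the same set can lead to very different numbers of calls. In §4.3 of their article they leave open whether there is a systematic way to find an encoding that minimizes this number. They also bound the number of basic semi-algebraic sets into which the relevant exit sets can be split.

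Equivalence of two formulas is decidable, and so is the existence of an equivalent formula of given size and degree [Tarski, 1951]. One might therefore expect optimal encodings to be computable, if expensive. We show that they are not.

**Contributions.** Section 3 attaches a system of sign conditions to every loop in a finite simplicial complex. The system has a polynomial solution exactly when the loop is contractible (Theorem 6).

Section 4 uses this to answer the question of Ghorbal and Sogokon in the negative, for encodings that may use arbitrary polynomials. In a suitable fixed dimension it is undecidable whether a single atom can be saved (Theorem 10), and the degrees needed to save it have no computable bound (Corollary 11). In unbounded dimension the gap can be made a fixed proportion of an arbitrarily large optimum (Theorem 13).

Section 5 treats decompositions into basic sets (Theorem 17). It also shows that the existence of a safety invariant with a prescribed number of strict inequalities is undecidable for a fixed linear system (Corollary 15).

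The constants come from a group with unsolvable word problem, and we do not try to make them small.

## 2 Preliminaries

**Definition 1 (Encoding).** An *encoding* of $S\subseteq\mathbb R^n$ is a formula defining $S$, built with $\land,\lor,\lnot$ from atoms $p<0$ and $p=0$, where $p$ is a real polynomial. Its *size* is the number of occurrences of atoms, and $\ell(S)$ is the least size of an encoding of $S$. An encoding is *positive* if it uses only $\land$, $\lor$ and strict inequalities.

We write $p>0$ for $-p<0$. Inputs to algorithms have integer coefficients, but our lower bounds allow arbitrary real coefficients. We omit the constants True and False, which can be removed without adding calls when $S\ne\emptyset,\mathbb R^n$.

Let $\varphi$ be the flow of a polynomial vector field $f$. The *exit set* of $S$ is
$$\mathrm{Exit}_f(S)=\{x\in S\mid \varphi(t,x)\notin S\text{ for arbitrarily small }t>0\}.$$
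The set $S$ is positively invariant if and only if $\mathrm{Exit}_f(S)\cup\mathrm{Exit}_{-f}(S^c)$ is empty [Ghorbal and Sogokon, 2020, §4].

ESE tests this by running a recursion, NonEmpty, on the encoding and on its negation. The recursion enters both arguments of each $\land$ and $\lor$, pushes negations inwards, and rewrites a negated atom as a disjunction of two atoms. It calls Reduce once at each atom it reaches and returns the disjunction of the answers.

**Lemma 2.** *On an encoding of size $k$, ESE makes $3k$ calls to Reduce, of which exactly $k$ are made at equations. If the set is positively invariant, no call can be saved by stopping at the first answer True.*

*Proof.* Each occurrence of an atom is reached once negated and once not negated. It thus gives one call for each of the three signs of its polynomial. For a positively invariant set every answer is False. ∎

The least number of calls is therefore $3\ell(S)$. It is $\ell(S)$ if one omits the calls at strict inequalities, whose exit sets are empty.

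**Remark 3.** If only the atoms of the input may be used, a smallest encoding can be found by finite search. That restriction ties the optimum to the input formula. For example, $(x>0\land y>0)\lor(x<0\land y<0)$ encodes the same set as $xy>0$. Throughout, we minimize over all encodings of the set.

A statement holds at *generic* points if it holds outside the zero set of some non-zero polynomial, which we call *exceptional*.

**Definition 4.** Polynomials $p_1,\dots,p_k$ *determine* $S$ if membership in $S$ depends only on their signs. They *generically determine* $S$ if they are non-zero and there is a function $\Psi:\{\pm1\}^k\to\{0,1\}$ such that the indicator function of $S$ equals $\Psi(\operatorname{sgn}p_1,\dots,\operatorname{sgn}p_k)$ at generic points.

The polynomials in an encoding determine the set, and the non-zero ones determine it generically.

Let $u=(u_1,\dots,u_k)$ and $w$ be tuples of variables. The *lowest term in $u$* of a non-zero polynomial $\sum_a c_a(w)u^a$ is the non-zero term $c_a(w)u^a$ with $a$ lexicographically least. We call $c_a$ its *lowest coefficient*. Lowest terms are multiplicative. If $u=(u',u'')$, the exponent of the lowest term in $u$ begins with that of the lowest term in $u'$. The following lemma is standard.

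**Lemma 5.** *Take finitely many non-zero polynomials in $(u,w)$ and a point $w$ at which none of their lowest coefficients vanishes. For each $\zeta\in\{\pm1\}^k$ there are arbitrarily small $u$ with $\operatorname{sgn}u=\zeta$ at which every one of the polynomials has the sign of its lowest term, namely $\zeta^a\operatorname{sgn}c_a(w)$.*

*Proof.* Let $N$ exceed all the exponents, put $u_i=\zeta_i\tau^{N^{k-i}}$, and let $\tau\to0^+$. ∎

When applying the lemma we always include the relevant exceptional polynomials, so that the points it supplies are generic.

A map $\{\pm1\}^k\to\{\pm1\}^{k'}$ is *affine* if each of its coordinates is, up to sign, a product of input coordinates. These are the affine maps over $\mathbb F_2$, written multiplicatively. Compositions and inverses of affine maps are affine. A non-injective affine map is invariant under multiplication by some $\chi\neq\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

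## 3 Expressing Contractibility Through Sign Conditions

There is a finitely presented group with unsolvable word problem [Novikov, 1955; Boone, 1959]. Triangulating its presentation complex gives a finite connected simplicial complex $\Sigma$ in which contractibility of edge loops is undecidable. Fix $\Sigma$, with vertex set $V$ and base vertex $*$. Its realization $|\Sigma|\subset\mathbb R^V$ consists of the probability vectors whose support is a simplex.

A *loop* is a sequence $\lambda=(v_0,\dots,v_K)$ of vertices, with consecutive ones equal or adjacent, that starts and ends at $*$. By repeating vertices we may assume that $K\ge3$ and $v_0=v_1=v_{K-1}=v_K=*$. We also write $\lambda:[0,K]\to|\Sigma|$ for the piecewise linear path with $\lambda(j)=v_j$.

Let $Q=[0,K]\times[0,3]$ and
$$X=\{x\in\mathbb R^3\mid x_1<-2,\ \ x_2<-1,\ \ x_3<-1,\ \ x_2^2<x_1^{2K},\ \ x_3^2<x_1^6\}.$$
The map
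$$\omega(x)=(\xi,\eta)=\left(\frac{\log|x_2|}{\log|x_1|},\ \frac{\log|x_3|}{\log|x_1|}\right)$$
sends $X$ onto the interior of $Q$. For $\omega=(\xi,\eta)$ put $\hat\omega=(1,\xi,\eta)$. On $X$ we have
$$|x^\alpha|=|x_1|^{\langle\alpha,\hat\omega(x)\rangle}.\tag{1}$$

We write the loop along the bottom of $Q$. For $v\in V$, let $P_v$ be the union of the open squares $(j-1,j)\times(0,1)$ with $v\in\{v_{j-1},v_j\}$. To $P_*$ we also add all interior points of $Q$ with $\xi<1$, $\xi>K-1$ or $\eta>2$.

These sets need only a bounded number of atoms. On $X$, the polynomial $x_2^2-x_1^{2j}$ has the sign of $\xi-j$. We can therefore choose a sign and exponents $\mu_j\in\{1,2\}$ such that
$$\pi_v=\pm\prod_{j=1}^{K-1}(x_2^2-x_1^{2j})^{\mu_j}$$
is positive on $X$ exactly when $\xi$ lies in an interval $(j-1,j)$ with $v\in\{v_{j-1},v_j\}$. Let $\Pi_v$ be the formula $\pi_v>0\land x_3^2<x_1^2$. For $v=*$, add the disjuncts $x_2^2<x_1^2$, $x_2^2>x_1^{2K-2}$ and $x_3^2>x_1^4$. For $x\in X$, the formula $\Pi_v(x)$ then says that $\omega(x)\in P_v$.

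Introduce $m=3|V|$ variables $z_{iv}$, for $i\in\{1,2,3\}$ and $v\in V$. When the double index is not needed, we number them $z_1,\dots,z_m$. A vertex $v$ is *active* if it satisfies
$$\mathrm{Act}_v\ \equiv\ \Pi_v\lor z_{1v}<0\lor z_{2v}<0\lor z_{3v}<0.$$
The following formula lists the configurations that we wish to forbid:
$$\begin{aligned}
\Delta_\lambda(z,x)\ \equiv\ &\bigvee_{i,v}\,(x_i>0\land z_{iv}<0)\\
\lor\ &\Big(x\in X\land\bigvee_{i}\bigwedge_{v}z_{iv}>0\Big)\\
\lor\ &\Big(x\in X\land\bigvee_{W}\bigwedge_{v\in W}\mathrm{Act}_v\Big).
\end{aligned}\tag{2}$$
Here $W$ ranges over the non-empty subsets of $V$ that are not simplices. The formula is positive and computable from $\lambda$. Its size and Boolean structure do not depend on $\lambda$.

**Theorem 6.** *The following are equivalent.*

(a) *The loop $\lambda$ is contractible.*

(b) *There are $r_1,\dots,r_m\in\mathbb Z[x]$, with $r_{iv}(x)>0$ whenever $x_i>0$, such that $\Delta_\lambda(z,x)$ is false whenever $z_jr_j(x)\ge0$ for all $j$.*

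(c) *There are non-zero $r_1,\dots,r_m\in\mathbb R[x]$ such that $\Delta_\lambda(r(x),x)$ is false for generic $x$ with $|x_1|>2$.*

Taking $z=r(x)$ shows that (b) implies (c). The other two implications are proved below.

### 3.1 From a Contraction to Polynomials

**Lemma 7.** *Let $Y^+,Y^-\subseteq Q$ be disjoint compact sets and let $i\in\{1,2,3\}$. There is $r\in\mathbb Z[x]$, positive wherever $x_i>0$, such that $\pm r(x)>0$ for all $x\in X$ with $\omega(x)\in Y^\pm$.*

*Proof.* If $Y^-$ is empty take $r=1$, and if $Y^+$ is empty take $r=x_i$. Otherwise put $\nu(\omega)=\hat\omega/\|\hat\omega\|$. This map is continuous and injective, so there is $\delta>0$ with
$$\langle\nu(\omega),\nu(\omega')\rangle\le1-3\delta\qquad(\omega\in Y^+,\ \omega'\in Y^-).$$
Choose finite sets $E^\pm\subset\mathbb Q_{\ge0}^3$ within Hausdorff distance $\delta$ of $\nu(Y^\pm)$, and let
$$\kappa^\pm(\omega)=\max_{\alpha\in E^\pm}\langle\alpha,\hat\omega\rangle\ \ge0 .$$
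On $Y^+$ we have $\kappa^+\ge(1-\delta)\|\hat\omega\|$ and $\kappa^-\le(1-2\delta)\|\hat\omega\|$, so $\kappa^+-\kappa^-\ge\delta$. Symmetrically, $\kappa^--\kappa^+\ge\delta$ on $Y^-$.

Let $c=1+|E^+|+|E^-|$. Choose $N$ so that $2^{N\delta-K}>c$ and every $N\alpha$, for $\alpha\in E^+\cup E^-$, has even integer coordinates. Put
$$r=\Big(1+\sum_{\alpha\in E^+}x^{N\alpha}\Big)+x_i\sum_{\alpha\in E^-}x^{N\alpha}.$$
This is positive when $x_i>0$.

For $x\in X$ put $\tau=|x_1|>2$, so that $1<-x_i<\tau^K$. By (1), the first summand of $r$ lies between $\tau^{N\kappa^+}$ and $c\tau^{N\kappa^+}$. The second is negative, with absolute value between $\tau^{N\kappa^-}$ and $c\tau^{N\kappa^-+K}$. By the choice of $N$, the first dominates over $Y^+$ and the second over $Y^-$. ∎

*Proof that (a) implies (b).* Define $\phi:Q\to|\Sigma|$ to be $\lambda(\xi)$ where $\eta\le1$, and to be $*$ where $\xi\le1$, $\xi\ge K-1$ or $\eta\ge2$. A contraction of $\lambda$ extends $\phi$ continuously over the remaining rectangle $[1,K-1]\times[1,2]$. The coordinate $\phi_v$ is positive on $P_v$.

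Let $r_{iv}$ be given by Lemma 7 for the index $i$ and the sets
$$Y^+=\{\phi_v=0\},\qquad Y^-=\{\phi_v\ge1/|V|\}.$$
Suppose that $z_jr_j(x)\ge0$ for all $j$. If $x_i>0$ then $z_{iv}\ge0$, so the first line of (2) is false. The other two lines concern only $x\in X$.

For such $x$, some $v$ has $\phi_v(\omega(x))\ge1/|V|$. Then $r_{iv}(x)<0$ and $z_{iv}\le0$ for every $i$, so the second line is false.

If $v$ is active, then $\omega(x)\in P_v$ or some $r_{iv}(x)\le0$. In either case $\phi_v(\omega(x))>0$. All active vertices therefore lie in the support of $\phi(\omega(x))$, which is a simplex, and the third line is false. ∎

### 3.2 From Polynomials to a Contraction

Assume (c). Since $\Delta_\lambda$ is positive, the set where $\Delta_\lambda(r(x),x)$ holds is open. Hence the formula is false for *every* $x$ with $|x_1|>2$.

Call an interior point $\omega=(\xi,\eta)$ of $Q$ *irrational* if $1,\xi,\eta$ are linearly independent over $\mathbb Q$. Irrational points are dense in $Q$. At such a point, each $r_{iv}$ has a unique *dominant term* $cx^\alpha$ maximizing $\langle\alpha,\hat\omega\rangle$. For large $\tau$, this term gives the sign of $r_{iv}$ at all eight points $(\pm\tau,\pm\tau^\xi,\pm\tau^\eta)$. The first line of (2) is false at these points, so
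$$c>0\quad\text{and}\quad\alpha_j\text{ is even for }j\ne i.\tag{3}$$

For $i=1,2,3$, let $\sigma_i(\omega)$ be the set of vertices $v$ for which the dominant exponent of $r_{iv}$ has $\alpha_i$ odd. These are the $v$ for which $r_{iv}$ is negative at $-(\tau,\tau^\xi,\tau^\eta)\in X$ for large $\tau$. For the other $v$ it is positive there. Since the second line of (2) is false, each $\sigma_i(\omega)$ is non-empty. Since the third is false,
$$\sigma(\omega)=\sigma_1(\omega)\cup\sigma_2(\omega)\cup\sigma_3(\omega)\cup\{v\mid\omega\in P_v\}$$
is a simplex.

Each $\sigma_i$ can jump as $\omega$ moves. The key fact is that all three cannot jump at the same point, whatever the degrees of the $r_{iv}$.

**Lemma 8.** *Every $\omega_0\in Q$ has a neighbourhood on whose irrational points at least one of $\sigma_1,\sigma_2,\sigma_3$ is constant.*

*Proof.* There are finitely many exponents. So in a small enough neighbourhood of $\omega_0$, every dominant exponent of $r_{iv}$ also maximizes $\langle\cdot,\hat\omega_0\rangle$ among the exponents of $r_{iv}$.

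Suppose that no $\sigma_i$ is constant there. For each $i$, some $r_{iv}$ then has two dominant exponents whose $i$-th coordinates differ in parity. Their difference $\delta_i\in\mathbb Z^3$ is orthogonal to $\hat\omega_0$. By (3), it is congruent modulo $2$ to the $i$-th unit vector. The matrix with rows $\delta_1,\delta_2,\delta_3$ thus has odd determinant, yet it annihilates $\hat\omega_0\ne0$. This is a contradiction. ∎

*Proof that (c) implies (a).* Let $O_v$ be the set of points of $Q$ having a neighbourhood in which every irrational point $\omega'$ satisfies $v\in\sigma(\omega')$. These sets are open in $Q$. They cover $Q$, by Lemma 8 and because the sets $\sigma_i(\omega')$ are non-empty.

For each $\omega\in Q$, the set $\{v\mid\omega\in O_v\}$ is contained in $\sigma(\omega')$ for some nearby irrational $\omega'$, so it is a simplex. A partition of unity subordinate to the cover therefore defines a continuous map $\phi:Q\to|\Sigma|$.

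Let $\gamma:\partial Q\to|\Sigma|$ equal $\lambda$ on the bottom side and $*$ on the other three. If $\gamma_v(\omega)>0$, then all irrational points near $\omega$ belong to $P_v$, so $\omega\in O_v$. Hence $\gamma(\omega)$ and $\phi(\omega)$ always lie in a common simplex, and linear interpolation is a homotopy from $\gamma$ to $\phi|_{\partial Q}$. The latter map extends over $Q$. So $\gamma$, and with it $\lambda$, is contractible. ∎

## 4 Minimizing the Number of Calls to Reduce

We now build a set from whose encoding one atom can be saved exactly when the conditions of Theorem 6 hold.

Let $d_1>0,\dots,d_M>0$ be the occurrences of atoms in $\Delta_\lambda$. Each $d_l$ is either $\pm z_j$ for some $j$ or a non-zero polynomial in $x$. Introduce new variables $s$ and $y_1,\dots,y_M$, and put
$$\rho=\|x-\mathbf 1\|^2,\qquad e_l=y_l+\rho\,(1+y_l^2).$$
Let $\widetilde\Delta_\lambda$ be obtained from $\Delta_\lambda$ by replacing the $l$-th atom with $d_le_l>0$, for each $l$.

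Where $\rho\ge1$, every $e_l$ is positive, so $\widetilde\Delta_\lambda$ agrees with $\Delta_\lambda$. At $x=\mathbf 1$ we have $e_l=y_l$, which lets the atoms vary independently nearby. Define
$$S_\lambda\ \equiv\ \widetilde\Delta_\lambda\land\Big(s>0\ \lor\ \big(\rho<1\land\bigwedge_{j=1}^m z_j>0\big)\Big).\tag{4}$$
Put $L=M+m+1$ and $n=L+3$. Then (4) is a positive encoding of size $L+1$ of a subset of $\mathbb R^n$. Neither constant depends on $\lambda$.

**Proposition 9.**

1. *If $\lambda$ is contractible, then $S_\lambda$ has a positive encoding of size $L$.*
2. *If $k\le L$ polynomials generically determine $S_\lambda$, then $k=L$ and $\lambda$ is contractible.*

*Proof.* For the first claim, take $r$ from Theorem 6(b) and consider
$$\widetilde\Delta_\lambda\land\Big(s>0\ \lor\ \bigwedge_{j=1}^m z_jr_j(x)>0\Big).$$
Where $\rho<1$, all $x_i$ are positive, hence so are all $r_j$, and this formula agrees with (4). Where $\rho\ge1$, the last conjunction is incompatible with $\widetilde\Delta_\lambda$, so both formulas reduce to $\Delta_\lambda\land s>0$.

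For the second claim, let $p=(p_1,\dots,p_k)$ generically determine $S_\lambda$ through the function $\Psi$. Put
$$q=(s,\ z_1,\dots,z_m,\ d_1e_1,\dots,d_Me_M).$$
Let $\Phi:\{\pm1\}^L\to\{0,1\}$ be the function of $\operatorname{sgn}q$ obtained by deleting the atom $\rho<1$ from (4). It is given by a formula in $\land$ and $\lor$ that uses each argument exactly once. So $\Phi$ is monotone and depends on every argument, which implies
$$\sum_{\theta\in\{\pm1\}^L}\theta_i\,\Phi(\theta)>0\qquad(1\le i\le L).\tag{5}$$

*Step 1: normalizing $p$.* Take lowest terms in all the variables, in the order $(s,z,x-\mathbf 1,y)$. Give the coordinates of $x-\mathbf 1$ positive signs, and let $\theta\in\{\pm1\}^L$ be the sign vector of $(s,z,y)$. At the points supplied by Lemma 5 we have $\rho<1$ and
$$\operatorname{sgn}p=T(\theta),\qquad \operatorname{sgn}q=T_0(\theta),$$
where $T$ and $T_0$ are affine. Thus $\Psi\circ T=\Phi\circ T_0$.

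The lowest term of $e_l$ is $y_l$, and $d_l$ does not involve $y$. So $T_0$ is triangular and bijective. It follows that $\Phi=\Psi\circ T'$, where $T'=T\circ T_0^{-1}$.

If $T'$ were not injective, $\Phi$ would be invariant under multiplication by some $\chi$ with a coordinate $\chi_i=-1$. The sum in (5) would then equal its own negative. So $T'$ is injective. Hence $k=L$ and $T'$ is bijective.

Replace $p$ by the signed products of its entries prescribed by $(T')^{-1}$. After this replacement we have $\Psi=\Phi$ and $T=T_0$. In particular, in the lowest term of $p_i$ in $(s,z)$, the exponents have the same parities as in $q_i$.

*Step 2: extracting a solution.* Now take lowest terms in $(s,z)$ only. Fix a value of $y$ for which the lowest coefficients of the $p_i$ and of the exceptional polynomial remain non-zero polynomials in $x$. Let $r_j(x)$ be this coefficient for $p_{j+1}$, the entry of $p$ in the position of $z_j$.

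Take a generic $x$ with $|x_1|>2$, so that $\rho>1$. Lemma 5 supplies two points over $(x,y)$ with $\operatorname{sgn}z=\operatorname{sgn}r(x)$, one with $s>0$ and one with $s<0$. By the parities found in Step 1, the polynomials $p_2,\dots,p_{m+1}$ are positive at both points, and each of $p_{m+2},\dots,p_L$ has the same sign at both.

When its arguments $2,\dots,m+1$ are all positive, $\Phi$ ignores its first argument. So either both points lie in $S_\lambda$ or neither does. By (4), the point with $s<0$ does not. Hence the point with $s>0$ does not either, which means that $\Delta_\lambda$ is false there.

Since $\Delta_\lambda$ depends on $z$ only through its signs, $\Delta_\lambda(r(x),x)$ is false. This is condition (c) of Theorem 6. ∎

**Theorem 10.** *There are integers $n,L$ and a linear vector field $f$ on $\mathbb R^n$ for which the following problem is undecidable: given a positive encoding of size $L+1$ of a set $S\subseteq\mathbb R^n$ that is positively invariant under $f$, decide whether $\ell(S)\le L$.*

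*Consequently, no algorithm always finds an encoding, among those with arbitrary polynomials, that minimizes the number of calls ESE makes to Reduce.*

*Proof.* By Proposition 9, $\ell(S_\lambda)=L$ if $\lambda$ is contractible, and $\ell(S_\lambda)=L+1$ otherwise. The system
$$s'=-s,\qquad z'=-z,\qquad x'=0,\qquad y'=0$$
preserves the sign of every polynomial in (4), so $S_\lambda$ is positively invariant. The last statement follows from Lemma 2. ∎

The same proof applies if one counts distinct atoms or distinct polynomials. It also applies if one counts only the calls made by the first run of NonEmpty. That number is at least the size of the encoding, with equality for positive encodings.

### 4.1 Degrees and Approximation

**Corollary 11.** *With $n$ and $L$ as above, there is no computable function $B$ with the following property: whenever an encoding $\psi$ of size $L+1$ in $n$ variables has an equivalent of size at most $L$, it has one whose polynomials have degree at most $B(\psi)$.*

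*Proof.* Up to double negation there are finitely many Boolean structures of size at most $L$. For each one, the existence of suitable coefficients under a given degree bound is a first-order sentence over the reals. Such sentences are decidable [Tarski, 1951], so $B$ would contradict Theorem 10. ∎

To widen the gap, we combine copies of a set in such a way that they cannot share polynomials. For $S\subseteq\mathbb R^n$, put
$$\widehat S=\{(t,u)\in\mathbb R\times\mathbb R^n\mid t\neq0,\ u/t\in S\},$$
$$S^{(g)}=\{(w_1,\dots,w_g)\in(\mathbb R^{n+1})^g\mid w_i\in\widehat S\text{ for some }i\}.$$

**Lemma 12.** *Suppose that $S$ has a positive encoding of size $k\ge1$ and is not generically determined by fewer than $k$ polynomials. Then $\ell(S^{(g)})=gk$.*

*Proof.* In a positive encoding of $S$, replace each polynomial $p(u)$ by $t^Np(u/t)$, where $N$ is even and exceeds $\deg p$. Every atom becomes false at $t=0$, so the result encodes $\widehat S$. A disjunction of $g$ copies gives $\ell(S^{(g)})\le gk$.

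We show by induction that every family $\mathcal P$ determining $S^{(g)}$ has at least $gk$ members. The case $g=0$, where $S^{(0)}$ is the empty subset of a point, is trivial.

Let $\mathcal P_0$ consist of the members of $\mathcal P$ that vanish identically on $w_1=0$. Since $0\notin\widehat S$, the restrictions of the other members to $w_1=0$ determine $S^{(g-1)}$. There are thus at least $(g-1)k$ other members, and it remains to show that $|\mathcal P_0|\ge k$.

The complement of $S$ has non-empty interior, since otherwise the empty family would generically determine $S$. The same then holds for the complement of $S^{(g-1)}$. So we can choose $c\notin S^{(g-1)}$ with $p(0,c)\ne0$ for all $p\in\mathcal P\setminus\mathcal P_0$. For those $p$, the sign of $p(w_1,c)$ is constant near $w_1=0$. Hence the polynomials $p(w_1,c)$ with $p\in\mathcal P_0$ determine $\widehat S$ in a neighbourhood of $0$.

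Discard those that are zero and substitute $w_1=(t,tu)$, which keeps the others non-zero. For $t>0$, this point lies in $\widehat S$ exactly when $u\in S$. By Lemma 5, the lowest coefficients in $t$ generically determine $S$. Therefore $|\mathcal P_0|\ge k$. ∎

**Theorem 13.** *Let $L$ be as in Theorem 10, let $0\le\varepsilon<1/L$, and let $C$ be any constant. No algorithm transforms every encoding of a semi-algebraic set $S$, in any number of variables, into an encoding of $S$ of size at most $(1+\varepsilon)\ell(S)+C$.*

*Proof.* Fix $g$ with $(1+\varepsilon)gL+C<g(L+1)$. An encoding of $S_\lambda^{(g)}$ is computable from (4). By Proposition 9 and Lemma 12, $\ell(S_\lambda^{(g)})$ equals $gL$ if $\lambda$ is contractible and $g(L+1)$ otherwise. The size of the output would thus decide contractibility. ∎

## 5 Minimizing the Number of Basic Sets

A *basic* set is defined by a conjunction of atoms, and a *basic open* set by a conjunction of strict inequalities. Ghorbal and Sogokon [2020, §4.3] bound the number of basic sets needed to write $\mathrm{Exit}_f(S)\cup\mathrm{Exit}_{-f}(S^c)$ as a union. We show that the least such number cannot be computed.

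### 5.1 A Separation Problem

We work in $\mathbb R^{m+3}$, with coordinates $(z,x)$. Let $G$ be the set where none of the polynomials
$$d_1,\dots,d_M,\quad z_1,\dots,z_m,\quad 1-\rho$$
vanishes. It is defined by one strict inequality, namely that the square of their product is positive. The signs of these $L$ polynomials partition $G$ into at most $2^L$ non-empty basic open sets, which we call *cells*. Define two disjoint unions of cells:
$$\begin{aligned}
F_\lambda&=G\cap\{\rho<1\text{ and all }z_j>0\},\\
A_\lambda&=G\cap\big(\{\rho<1\text{ and some }z_j<0\}\cup\{\rho>1\text{ and }\Delta_\lambda\}\big).
\end{aligned}$$

**Lemma 14.** *If $\lambda$ is contractible, some union of $m$ basic open subsets of $G$ contains $A_\lambda$ and misses $F_\lambda$. Conversely, if some union of at most $m$ basic open sets contains the generic points of $A_\lambda$ and no generic point of $F_\lambda$, then $\lambda$ is contractible.*

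*Proof.* With $r$ as in Theorem 6(b), take the sets $G\cap\{z_jr_j(x)<0\}$. Where $\rho<1$, all $r_j$ are positive, so their union consists of the points of $G$ with some $z_j<0$. By (b), it also contains every point of $G$ satisfying $\Delta_\lambda$.

Conversely, let $B_1,\dots,B_k$, with $k\le m$, be non-empty sets as in the statement. Take lowest terms in $z$, and fix a generic $x^0$ with $\rho<1$. The point over $x^0$ that Lemma 5 supplies for the sign vector $\mathbf 1$ lies in $F_\lambda$, hence in no $B_j$. So each $B_j$ has a defining inequality $p_j>0$ whose lowest term $c_j(x)z^{a_j}$ satisfies $c_j(x^0)<0$.

Membership in $A_\lambda$ depends on $z$ only through its signs. Another application of Lemma 5 therefore gives, for generic $x$ (including $x^0$) and all $\zeta\in\{\pm1\}^m$,
$$\zeta^{a_j}c_j(x)<0\ \text{ for all }j\quad\Longrightarrow\quad(\zeta,x)\notin A_\lambda.\tag{6}$$
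We have $(\zeta,x^0)\in A_\lambda$ for every $\zeta\ne\mathbf 1$. By (6), the homomorphism $\zeta\mapsto(\zeta^{a_1},\dots,\zeta^{a_k})$ has trivial kernel. So $k=m$ and the homomorphism is bijective.

Inverting it shows that the hypothesis of (6) is satisfied by $\zeta=\operatorname{sgn}r(x)$, where each $r_i$ is a fixed product of some of the polynomials $-c_j$. Thus $(r(x),x)\in G\setminus A_\lambda$ for generic $x$. This gives condition (c) of Theorem 6. ∎

**Corollary 15.** *For the system $z'=-z$, $x'=0$ on $\mathbb R^{m+3}$, it is undecidable whether some positively invariant set defined by a conjunction of $m$ strict polynomial inequalities contains one given semi-algebraic set and avoids another. This holds even when such an invariant with $m+1$ inequalities is supplied.*

*Proof.* The invariant $\rho<1\land\bigwedge_jz_j>0$ contains $F_\lambda$ and avoids $A_\lambda$. If $\lambda$ is contractible, so does the invariant $\bigwedge_jz_jr_j(x)>0$. Conversely, if $\bigwedge_{j=1}^mp_j>0$ contains $F_\lambda$ and avoids $A_\lambda$, then the $p_j$ are non-zero and Lemma 14 applies to the sets $\{p_j<0\}$. ∎

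### 5.2 From Separation to Exact Decomposition

Lemma 14 places no requirement on the cells outside $A_\lambda\cup F_\lambda$. Call these cells $C_1,\dots,C_h$. We add variables so that each of them uses up one basic set of its own.

Let $b$ be the least integer with $2^b>m+h$, and let $u\in\mathbb R^{bh}$ consist of $h$ blocks of $b$ coordinates. Let $U$ be the set where all coordinates of $u$ are positive. Let $U_i\supseteq U$ be the set where all coordinates outside the $i$-th block are positive. Define the open set
$$R_\lambda=(U\times A_\lambda)\ \cup\ \bigcup_{i=1}^h\,(U_i\times C_i).$$

**Proposition 16.** *If $\lambda$ is contractible, then $R_\lambda$ is a union of $m+h$ basic open sets. Otherwise it is not a union of $m+h$ or fewer basic sets.*

*Proof.* If $\lambda$ is contractible, take $B_1,\dots,B_m\subseteq G$ from Lemma 14. They cover $A_\lambda$ and lie in $A_\lambda\cup C_1\cup\dots\cup C_h$. So the sets $U\times B_j$ and $U_i\times C_i$ have union $R_\lambda$.

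Conversely, suppose that $R_\lambda$ is a union of at most $m+h$ basic sets. Discard those that are empty or involve an equation with a non-zero polynomial. The remaining sets are basic open, and their union agrees with $R_\lambda$ at generic points.

Write $w=(z,x)$. For a remaining set $B=\{p_1>0,\dots,p_k>0\}$, let $c_l(w)u^{a_l}$ be the lowest term of $p_l$ in $u$. Put
$$B(w)=\{\zeta\in\{\pm1\}^{bh}\mid\zeta^{a_l}c_l(w)>0\text{ for all }l\},\qquad H_B=\{\zeta\mid\zeta^{a_l}=1\text{ for all }l\}.$$
The set $B(w)$ is empty or a coset of the group $H_B$, and this group does not depend on $w$.

Let $H_i$ be the group of sign vectors equal to $1$ outside the $i$-th block. By Lemma 5, for generic $w$,
$$\bigcup_BB(w)=\begin{cases}\emptyset&\text{if }w\in F_\lambda,\\ \{\mathbf 1\}&\text{if }w\in A_\lambda,\\ H_i&\text{if }w\in C_i.\end{cases}\tag{7}$$

Take a generic $w\in C_i$. Since $|H_i|=2^b>m+h$, some $B(w)\subseteq H_i$ has more than one element. For this $B$ we have $\{\mathbf 1\}\ne H_B\subseteq H_i$. The groups $H_i$ have pairwise trivial intersections, so different indices $i$ give different sets $B$. Hence at most $m$ of the sets $B$ have trivial $H_B$.

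By (7), only these sets can have $B(w)\ne\emptyset$ at a generic $w\in A_\lambda$. For each of them, consider the basic open set
$$\{w\mid\mathbf 1\in B(w)\}=\{c_1>0,\dots,c_k>0\}.$$
By (7) again, these at most $m$ sets cover the generic points of $A_\lambda$ and contain no generic point of $F_\lambda$. Lemma 14 shows that $\lambda$ is contractible. ∎

**Theorem 17.** *There are integers $n'$ and $J$ for which each of the following is undecidable:*

1. *whether a given open semi-algebraic subset of $\mathbb R^{n'}$ is a union of at most $J$ basic sets;*
2. *whether it is a union of at most $J$ basic open sets;*
3. *for the constant field $f=(0,\dots,0,1)$ and a given semi-algebraic $S\subseteq\mathbb R^{n'+1}$, whether $\mathrm{Exit}_f(S)\cup\mathrm{Exit}_{-f}(S^c)$ is a union of at most $J$ basic sets.*

*Proof.* By Tarski's theorem, the cells, the number $h\le2^L$ and an encoding of $R_\lambda$ are computable from $\lambda$. The value of $h$ thus divides the loops into finitely many decidable classes. Contractibility must be undecidable in at least one class. Fix such a value of $h$, and put $J=m+h$ and $n'=bh+m+3$. Proposition 16 gives the first two statements.

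For the third, let $S=R_\lambda\times\{0\}$. Each trajectory meets $S$ at most once, so $\mathrm{Exit}_f(S)=S$ and $\mathrm{Exit}_{-f}(S^c)=\emptyset$. Restricting to the hyperplane, or adding its equation, shows that $S$ and $R_\lambda$ need the same number of basic sets. ∎

## 6 Related Work

Short descriptions of semi-algebraic sets have a long history. By the theorem of Bröcker [1991] and Scheiderer [1989], a basic open subset of $\mathbb R^n$ can be defined by $n$ strict inequalities. The numbers of polynomials and of basic pieces needed for an arbitrary semi-algebraic set are also bounded in terms of the dimension [see Andradas et al., 1996]. These are worst-case bounds. Our results concern the optimum for a given set. Averkov and Bröcker [2010] construct short descriptions of polyhedra and of certain other sets, and note that their method gives no degree bounds. Corollary 11 shows that, for general sets, optimal descriptions admit no computable degree bound.

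The closest results known to us are positive. Basicness is decidable [Acquistapace, Broglia and Vélez, 1999], as is separation of two semi-algebraic sets by one polynomial [Acquistapace, Andradas and Broglia, 1999]. Bonnard [2003] computes the least number of polynomials needed to write an algebraically constructible function generically as a sum of signs. Theorem 17, Corollary 15 and Theorem 10 show that decidability is lost for the corresponding questions about several basic sets, several separating inequalities and Boolean formulas. Gładki and Marshall [2008] showed that the local-global principle known as the pp conjecture fails for sign conditions over $\mathbb R(x,y)$. We know of no earlier undecidability result for the problems studied here.

Practical simplification of real formulas is treated by Dolzmann and Sturm [1997]. Propositional formula minimization is $\Sigma_2^p$-complete under Turing reductions [Buchfuhrer and Umans, 2011].

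Several of our tools are borrowed. Lemma 5 and the linear algebra on signs are elementary forms of the method of *fans* [Andradas et al., 1996]. Lemma 7 uses the logarithmic picture behind Viro's patchworking [Viro, 2001]. Counting separately the polynomials that vanish on a subvariety, as in Lemma 12, is familiar from lower bounds for basic closed sets [Scheiderer, 1989]. Nabutovsky [1989] earlier derived non-recursive degree growth from topological undecidability, for problems about real algebraic hypersurfaces.

## Conclusion

Once new polynomials are allowed, no preprocessing step can always bring ESE to its least possible number of calls to Reduce, or arbitrarily close to it in relative terms. Nor can exit sets always be split algorithmically into the fewest basic pieces. In both cases a short description can encode the contraction of a loop, and contractibility is undecidable.

Our constructions use large fixed dimensions, and the factor in Theorem 13 is close to $1$. We do not know whether optimal encodings are computable in dimensions two and three, or whether some larger constant factor can be achieved in all dimensions.
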